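# A Sharp Threshold for Exact Assortment Planning under Ranking-based Choice with Random Fixed Costs

Claude

*Autonomous unpublished manuscript*

We study assortment planning under a ranking-based choice model with arbitrary preference lists, margins and penalties. The fixed costs of the products are drawn independently from distributions with bounded densities and are known to the retailer. We define an *interaction index*, which compares substitution between products with the dispersion of these costs, and show that the complexity of the problem changes when it crosses one. If the index is at most a constant below one, a new algorithm finds an exactly optimal assortment in polynomial time with high probability. For every bound above one, there is no polynomial-time approximation scheme unless NP ⊆ BPP, even with lists of two products and uniform, normal or logistic costs. The algorithm needs only profit evaluations and bounds on pairwise interactions, so it applies to any set function. We also show that, below the threshold, the number of products that change status when one product is forced in or out has an exponential tail.

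Key words: Assortment, Ranking-based choice, Fixed costs, Smoothed analysis, Computational threshold

## 1. Introduction

We consider a retailer whose customers each have a ranked list of acceptable products and buy the first one on offer. Honhon, Jonnalagedda and Pan, henceforth HJP, study this ranking-based model (RBM) with fixed, substitution and lost sale costs. They show that optimal assortments have little structure and propose the In-Out Algorithm. It settles a product when the bounds on its marginal contribution lie on one side of its fixed cost, and branches otherwise. Its only guarantee is that of enumeration, yet it is much faster on random data. This raises a basic question: how much variation in the data makes the problem exactly solvable in polynomial time, with no structure imposed on the lists?

We answer this question for variation in the fixed costs. The In-Out rule suggests the right parameter. Suppose that offering product $j$ moves the marginal contribution of product $i$ by at most $M_{ij}$, and that the fixed cost of $i$ has density at most $\phi_i$. At a given assortment, this move carries the contribution across the cost with probability at most $\phi_iM_{ij}$. We call $\max_j\sum_i\phi_iM_{ij}$ the interaction index.

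Our main result, Theorem 1, is that the critical value of the index is exactly one. For every fixed bound below one, an optimal assortment can be found in polynomial time with high probability. For every bound above one, even approximation to within some constant factor is impossible in polynomial time unless NP ⊆ BPP.

The algorithm rests on two results. First, when the index is bounded below one, introducing a product changes the optimal assortment in only $O(\log n)$ of the $n$ products, with high probability. This is not enough by itself. Every product may interact with every other, so there are $n^{\Theta(\log n)}$ possible changes. Second, the correct change can be assembled by repeatedly merging groups of products that are cheap to switch, and only polynomially many such groups exist in expectation.

Earlier work on the RBM mainly concerns the worst case. Aouad et al. (2018) show that approximation within $n^{1-\epsilon}$ is NP-hard, and the problem remains NP-hard with lists of two products (Feldman et al. 2019). Polynomial exact algorithms restrict the structure of the lists (Honhon et al. 2012, Aouad et al. 2021). Integer programming methods perform well but have no polynomial guarantee (Bertsimas and Mišić 2019, Khalid and Sturt 2025). Rules of the In-Out kind also appear in facility location (Khumawala 1972) and market entry (Jia 2008).

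The closest work is Gamarnik et al. (2014), who study pairwise objectives with random rewards on graphs of bounded degree $\Delta$. With node rewards uniform on $[-I_1,I_1]$ and edge rewards uniform on $[-I_2,I_2]$, they obtain an additive fully polynomial approximation scheme when $5(\Delta-1)^2I_2<2I_1$. They also prove hardness for randomly weighted independent sets of large degree, but do not locate a threshold. In their uniform model, Theorem 1 gives an exact algorithm when $2\Delta I_2/I_1$ is a constant below one. It also allows adversarial interactions, unbounded degrees and interactions of any order, and it has a matching lower bound.

Helmuth et al. (2021) approximate Ising partition functions under sufficiently strong random fields, and Beier and Vöcking (2006) characterize smoothed complexity for linear binary problems. Weitz (2006) and Sly (2010) established a sharp computational threshold for approximate counting. Ours is a counterpart for exact optimization, under a condition of the form introduced by Dobrushin (1968).

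Our key assumption is that each product has its own independent cost shock. The threshold concerns the worst case among instances with a given index, so a particular instance above it may be easy. The test instances of HJP have no cost shocks, and our results do not cover them.

We define the model in §2. In §3 we state the threshold and prove hardness. We bound the changes in the optimal assortment in §4 and develop the algorithm in §5. In §6 we extend the In-Out rule to certify optimality in quasi-polynomial time, and §7 concludes.

## 2. Model

Let $\mathcal N=\{1,\dots,n\}$. A proportion $\alpha_\tau$ of the customers has the list $\tau=(\tau_1,\dots,\tau_t)$. Product $j$ has margin $\pi_j$, selling an $a$-th choice incurs a penalty $f(a)$, and a lost sale costs $p$. For a given list, put $r_a=\pi_{\tau_a}-f(a)$ and $r_{t+1}=-p$. Let $v_\tau(S)=r_a$, where $a$ is the first position whose product is in $S$, or $a=t+1$ if there is none. The retailer maximizes

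$$\Pi(S)=V(S)-\sum_{j\in S}K_j,\qquad V(S)=\sum_\tau\alpha_\tau v_\tau(S).$$

The fixed costs $K_j$ are independent, and $K_j$ has a density bounded by $\phi_j$. All other data are arbitrary rationals chosen before the costs are drawn. The retailer observes the costs, and an algorithm reads their binary digits as needed. Almost surely, distinct assortments have distinct profits.

Customers with the one-product list $(j)$ add a linear term to $V$. Independent shocks to their proportions, absorbed by the empty list, therefore act as cost shocks. This gives a version of the model with a common fixed cost, which may be zero.

An *interaction matrix* is a symmetric nonnegative matrix $M$ with zero diagonal such that

$$|V(S\cup\{i,j\})-V(S\cup\{i\})-V(S\cup\{j\})+V(S)|\le M_{ij}$$

for all $S$ and all distinct $i,j\notin S$. For the RBM we use the following one. If $i=\tau_a$ and $j=\tau_b$ with $a<b$, the second difference of $v_\tau$ is either zero or $r_c-r_b$ for some $c>b$. We therefore set

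$$m^\tau_{ij}=m^\tau_{ji}=\max_{b<c\le t+1}|r_b-r_c|,\qquad M_{ij}=\sum_\tau\alpha_\tau m^\tau_{ij},\tag{1}$$

with $m^\tau_{ij}=0$ unless both products are in $\tau$. Let $W_{ij}=\phi_iM_{ij}$. The *interaction index* is $\max_j\sum_iW_{ij}$.

We identify sets with binary vectors and extend $V$ and $v_\tau$ multilinearly to $[0,1]^n$. The derivative $\partial_bV$ is the marginal contribution of product $b$. Mixed derivatives are averages of second differences, so

$$|\partial_bV(x)-\partial_bV(x')|\le\sum_{i:\,x_i\ne x'_i}M_{bi}\qquad\text{for }x,x'\in[0,1]^n.\tag{2}$$

We write $\oplus$ for symmetric difference and $M(C,C')=\sum_{i\in C,\,j\in C'}M_{ij}$. Arcs of a rooted tree point from child to parent. The weight $w(\cdot)$ of a directed path or rooted tree is the product of $W_{ij}$ over its arcs $i\to j$.

## 3. Optimization

Call a distribution *standard* if it has a finite mean, can be sampled to any precision in polynomial time, and has a density that is symmetric about zero and is continuous and maximal there. Centered uniform, normal and logistic distributions are standard.

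**THEOREM 1.**

*(i) Fix $0<\lambda<1$. There is a deterministic algorithm which, given $\delta\in(0,1/2)$ and an instance with index at most $\lambda$, returns an optimal assortment with probability at least $1-\delta$ over the costs. Its running time is $(n/\delta)^{O(1/(1-\lambda)^2)}$ times a polynomial in the input size. This holds for any set function $V$, given an evaluation oracle and a rational interaction matrix.*

*(ii) Fix $\lambda>1$ and a standard distribution. There is $\epsilon>0$ such that, unless NP ⊆ BPP, no polynomial-time algorithm earns a fraction $1-\epsilon$ of the optimal profit with probability at least $2/3$ on every RBM instance with index at most $\lambda$. This holds with equal margins, no penalties, lists of at most two products, and $K_j=K+\xi_j$, where the $\xi_j$ are independent draws from the given distribution.*

We prove part (i) in §5. For part (ii) we follow the plan of Sly (2010): each vertex of a Max-Cut instance is represented by a gadget with two competing phases.

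*Proof of (ii).* There is $\epsilon_0>0$ such that it is NP-hard to estimate, within $\epsilon_0h$, the maximum cut $\mathrm{mc}$ of a graph with $h$ vertices and maximum degree three (Berman and Karpinski 1999). Let $E$ be the edge set of such a graph. Let $\phi$ be the peak density of the shocks, and fix a rational $a$ with $1<\phi a<\lambda$. We will choose a small rational $\eta>0$ with $\phi(a+3\eta)\le\lambda$, and then a large integer $N$. Neither depends on the graph.

*The instance.* Give each vertex $v$ two blocks $B_v$ and $B'_v$ of $N$ products each. Set $J_{ij}=a/N$ for pairs between $B_v$ and $B'_v$, set $J_{ij}=\eta/N$ for pairs between $B_u$ and $B_v$ with $uv\in E$, and set $J_{ij}=0$ otherwise. Then $d_j=\sum_iJ_{ij}\le a+3\eta$. Fix a rational $K\ge(a+3\eta)/2$ and let every margin be $\pi=nK$. Put

$$\alpha_{(i,j)}=\frac{J_{ij}}{2\pi},\qquad\alpha_{(j)}=\frac{K-d_j/2}{\pi}.$$

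Each product is the first choice of a proportion $1/n$ of the customers. Formula (1) gives $M=J$, so the index is at most $\lambda$.

The two lists on $\{i,j\}$ together earn $J_{ij}(x_i+x_j-x_ix_j)$. With $s_j=2x_j-1$ and $c_0=\frac14\sum_{i<j}J_{ij}$, this gives

$$\Pi(x)=c_0-\sum_j\xi_jx_j-\frac14\sum_{i<j}J_{ij}s_is_j.$$

*Large blocks.* The last sum depends only on the averages $m_v$ and $m'_v$ of $s$ over the blocks. Given these averages, it is best to offer the cheapest products of each block. Let $Q$ be the quantile function of the shocks, and define

$$\psi(m)=-\int_0^{(1+m)/2}Q(u)\,du,\qquad\gamma(m,m')=\psi(m)+\psi(m')-\frac a4mm',$$

$$\Psi=\max_{m_v,m'_v\in[-1,1]}\Big\{\sum_v\gamma(m_v,m'_v)-\frac\eta4\sum_{uv\in E}m_um_v\Big\}.$$

The quantity $(\max\Pi-c_0)/N$ is given by the same maximum with two changes. The averages lie on a grid of spacing $2/N$, and each block uses its empirical quantile function $Q_N$. The function $\psi$ is uniformly continuous, and $\mathbb E\int_0^1|Q_N-Q|\to0$ because the shocks have a finite mean. By Markov's inequality, with probability at least $0.99$,

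$$|\max\Pi-c_0-N\Psi|\le\zeta_NNh,\tag{3}$$

where $\zeta_N\to0$ as $N\to\infty$, uniformly over graphs.

*The two phases.* The function $\psi$ is even and $\psi(m)=\psi(0)-m^2/(8\phi)+o(m^2)$. Hence

$$\gamma(m,-m)-\gamma(0,0)=(a-1/\phi)m^2/4+o(m^2),$$

and $(0,0)$ does not maximize $\gamma$. Let $\gamma^*$ be the maximum of $\gamma$, and let $\mu>0$ be the largest absolute coordinate of any maximizer. By symmetry, there are maximizers $(\mu,\mu')$ and $(-\mu,-\mu')$. Assigning them to the two sides of a maximum cut gives

$$\Psi\ge h\gamma^*+\frac{\eta\mu^2}4(2\,\mathrm{mc}-|E|).\tag{4}$$

For an upper bound, truncate each $m_v$ to $[-\mu,\mu]$ in the edge term only. This changes that term by at most $\frac{3\eta}4\sum_v(|m_v|-\mu)^+$. The truncated term is multilinear, so it is at most $\frac{\eta\mu^2}4(2\,\mathrm{mc}-|E|)$. For each $\zeta>0$, compactness keeps $\gamma$ bounded away from $\gamma^*$ on $|m|\ge\mu+\zeta$. Therefore

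$$\max_{m,m'}\Big\{\gamma(m,m')+\frac{3\eta}4(|m|-\mu)^+\Big\}=\gamma^*+o(\eta),$$

and (4) is an equality up to $o(\eta)h$.

*The reduction.* Sample the costs, run the assumed algorithm, and use the profit it earns to estimate $\mathrm{mc}$ from (3) and (4). When (3) holds, the optimal profit is $O(Nh)$. If the algorithm also succeeds, the error in the estimate is

$$\frac{2h}{\eta\mu^2}\big(o(\eta)+\zeta_N+O(\epsilon)\big).$$

Choose $\eta$, then $N$, then $\epsilon$ to make this at most $\epsilon_0h/2$. Fixed rational approximations of $\gamma^*$ and $\mu$ keep the total error below $\epsilon_0h$. The estimate is valid with probability at least $2/3-0.01$, so NP ⊆ BPP. Q.E.D.

In a simple case the threshold becomes a critical substitution rate.

EXAMPLE 1. Suppose that all margins equal $\pi$, all first-choice shares equal $1/n$, there are no penalties, and lists have at most two products. For each product, let the two-product lists that start with it, and those that end with it, each have total proportion at most $\theta/n$. Let the fixed costs be uniform within 50% of $\pi/n$. The index is at most $2\theta$, so part (i) applies for every fixed $\theta<1/2$. For $1/2<\theta\le1$, the construction above with $\lambda=2\theta$, $K=1$ and shocks uniform on $[-1/2,1/2]$ lies in this family. The critical substitution rate is thus one half.

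The In-Out Algorithm does not attain the threshold.

EXAMPLE 2. Let $0<\lambda<1$. Take the $n/2$ lists $(2i-1,2i)$ in equal proportions, margins $\lambda n/2$, no penalties, and costs uniform on $[0,1]$. The index is $\lambda$. Until its partner is settled, a product's contribution has bounds $0$ and $\lambda$. The In-Out Algorithm therefore branches on every pair whose two costs are below $\lambda$. With high probability it creates $2^{\Omega(\lambda^2n)}$ candidates.

## 4. Robustness of the Optimal Assortment

Let $U_j$ be the symmetric difference between the best assortment that contains $j$ and the best assortment that does not. If $j$ is introduced or withdrawn, or its fixed cost changes by any amount, the optimal assortment either stays the same or changes by $U_j$.

**THEOREM 2.** *Let $V$ be any set function, and suppose that the index is at most $\lambda\in(0,1)$. For every product $j$ and integer $k\ge0$,*

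$$\mathbb E|U_j|\le\frac1{1-\lambda},\qquad\Pr(|U_j|>k)\le e^{1-\lambda}\big(\lambda e^{1-\lambda}\big)^k\le e^{1-(1-\lambda)^2k/2}.$$

The proof expands along self-avoiding paths, as in Weitz (2006) and Gamarnik et al. (2014). To handle interactions of any order without losing a constant, we hold the products on the path at fractional values.

Let $D$ and $Z$ be disjoint sets of products, and call the remaining products *free*. For $z\in[0,1]^Z$ and $y\in\{0,1\}^D$, let $X(z,y)$ maximize $V(x)-\sum_{i\text{ free}}K_ix_i$ subject to $x_Z=z$, $x_D=y$ and binary free coordinates. Ties are broken lexicographically. Define

$$U(D,z)=\{i:X_i(z,y)\text{ is not the same for all }y\}.$$

This set contains $D$, avoids $Z$, and depends only on the costs of free products. We write $U(D)$ when $Z=\emptyset$, so that $U_j=U(\{j\})$. Almost surely,

$$D\subseteq D'\ \Longrightarrow\ U(D)\subseteq U(D'),\tag{5}$$

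because an optimum given its values on $D$ is also the optimum given its values on $D'$. For a free product $b$, let $z^t$ be the extension of $z$ that holds $x_b$ at $t$.

**LEMMA 1.** *If $b$ is free and the event $\mathcal E$ is determined by the costs other than $K_b$, then*

$$\Pr\big(b\in U(D,z),\ \mathcal E\big)\le\sum_iW_{bi}\int_0^1\Pr\big(i\in U(D,z^t),\ \mathcal E\big)\,dt.$$

*Proof.* Let $G(t,y)$ be the optimal value of the problem defining $X(z^t,y)$. It does not involve $K_b$. As a function of $t$, it is a maximum of finitely many affine functions, and the one selected at $t$ has slope $\partial_bV(X(z^t,y))$. Thus

$$g(y):=G(1,y)-G(0,y)=\int_0^1\partial_bV(X(z^t,y))\,dt.$$

If $X_b(z,y)=1$ then $K_b\le g(y)$, and if $X_b(z,y)=0$ then $K_b\ge g(y)$. So $b\in U(D,z)$ requires $K_b\in[\min_yg(y),\max_yg(y)]$. By (2), this interval has length at most

$$\sum_iM_{bi}\int_0^1\mathbf 1\{i\in U(D,z^t)\}\,dt.$$

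Condition on the other costs and use the density bound on $K_b$. Q.E.D.

The next bound resembles the tree-graph inequality of Aizenman and Newman (1984). A *leaf* is a non-root vertex with no children.

**LEMMA 2.** *For $B\subseteq\mathcal N\setminus\{j\}$, we have $\Pr(B\subseteq U_j)\le\sum_Tw(T)$. The sum is over trees on subsets of $\mathcal N$ that are rooted at $j$, contain $B$, and have all their leaves in $B$.*

*Proof.* Let $\mathcal E(D)$ be the event $B\subseteq U(D)$. We claim that for every free $b$,

$$\Pr\big(b\in U(D,z),\ \mathcal E(D\cup Z)\big)\le\sum_Pw(P)\Pr\big(\mathcal E(D\cup Z\cup P)\big).\tag{6}$$

Here $P$ ranges over simple paths from $b$ to $D$ whose vertices are all free except the last.

We use induction on the number of free products. By (5), we may enlarge the event on the left to $\mathcal E(D\cup Z\cup\{b\})$. This event does not involve $K_b$, so Lemma 1 applies. Terms with $i\in Z\cup\{b\}$ vanish. A term with $i\in D$ is the contribution of the path $b\to i$. For any other $i$, the induction hypothesis at $z^t$ gives a bound that does not depend on $t$, namely the contribution of the paths that begin with $b\to i$. This proves (6).

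Now start from $D=\{j\}$. While $B\not\subseteq D$, apply (6) with $Z=\emptyset$ and $b=\min(B\setminus D)$ to get

$$\Pr(\mathcal E(D))\le\sum_Pw(P)\Pr(\mathcal E(D\cup P)).$$

Once $B\subseteq D$, the remaining probability is one. Each sequence of paths forms a tree of the stated kind, and the tree determines the sequence. Q.E.D.

*Proof of Theorem 2.* When $B$ is a single product, the trees in Lemma 2 are paths. Paths of length $l$ that end at $j$ have total weight at most $\lambda^l$. This gives the bound on the mean.

For the tail, let $u=1/\lambda-1$ and define $s$ by $1+s=(1+u)e^{-\lambda u}=e^{\lambda-1}/\lambda$. Then $0<s\le u$. Summing Lemma 2 over $B$ with weights $s^{|B|}$ gives

$$\mathbb E(1+s)^{|U_j|-1}\le\sum_{T\text{ rooted at }j}w(T)\,s^{\#\text{leaves}}(1+s)^{\#\text{other non-root vertices}}.\tag{7}$$

Let $a_h(v)$ be the total weight of trees of height at most $h$ rooted at $v$, with an extra factor $s$ for each childless vertex and $1+s$ for each other vertex, including the root. Then $a_0(v)=s$. Dropping the requirement that branches be disjoint gives

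$$a_{h+1}(v)\le s+(1+s)\Big(\prod_i\big(1+W_{iv}a_h(i)\big)-1\Big)\le(1+s)e^{\lambda\max_ia_h(i)}-1.$$

By induction, $a_h(v)\le u$ for all $h$ and $v$. So (7) is at most $\prod_i(1+W_{ij}u)\le e^{\lambda u}=e^{1-\lambda}$. Markov's inequality gives the first tail bound. The second follows from $\ln\lambda+1-\lambda\le-(1-\lambda)^2/2$. Q.E.D.

## 5. The Merge Algorithm

The algorithm introduces the products in the order $1,\dots,n$. At step $j$ it holds the best subset $X$ of $\{1,\dots,j-1\}$. Let $Y$ be the best subset of $\{1,\dots,j\}$ that contains $j$. The task is to find $A=X\oplus Y$. By Theorem 2, applied to the first $j$ products, $A$ is likely to have at most $k=O(\log n)$ members.

For a set $C$, let $\ell(C)=\Pi(X)-\Pi(X\oplus C)$ be the loss from switching it. We will see that parts of $A$ have small losses relative to the interactions that bind them to the rest of $A$. To measure this binding we use the strong components of Benczúr and Karger (1996).

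View $M$ as a weighted graph. For $\kappa>0$, a set is *$\kappa$-connected* if every cut of its induced subgraph has weight at least $\kappa$. Singletons are $\kappa$-connected, and so is the union of two intersecting $\kappa$-connected sets. The maximal $\kappa$-connected subsets of a set $B$ therefore partition it. We call them its *$\kappa$-components*. They become finer as $\kappa$ grows, and repeated minimum cuts compute them.

Let $\mathsf T(B)$ be the sum, over spanning trees of $B$, of the product of their edge weights $M_{ij}$. It equals one for a singleton, and the matrix-tree theorem computes it. We need three known facts, whose proofs are short. The first is from Benczúr and Karger (1996), the second is a weighted form of a bound of Ok and Thomassen (2017), and the third is the usual centroid argument.

**LEMMA 3.**

*(a) The total weight between any $r$ of the $\kappa$-components of a set is at most $\kappa(r-1)$.*

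*(b) The spanning trees of a $\kappa$-connected weighted graph on $r$ vertices have total weight at least $(\kappa/2)^{r-1}$.*

*(c) A tree with $s\ge2$ edges is the union of two subtrees that share exactly one vertex and have at most $2s/3$ edges each.*

*Proof.* (a) For $r\ge2$, the union of the components has a cut of weight below $\kappa$. This cut splits no component. Apply induction to its two sides.

(b) Write $t(G)$ for the total weight and $c_g$ for the weight of edge $g$. Then $(r-1)t(G)=\sum_gc_g\,t(G/g)$. Contraction preserves $\kappa$-connectivity, and $\sum_gc_g\ge r\kappa/2$ for $r\ge2$. Apply induction.

(c) The case $s=2$ is clear. For $s\ge3$, each branch at a centroid has at most $(s+1)/2\le2s/3$ edges. If some branch has at least $s/3$ edges, take it as one subtree. Otherwise collect branches until their total first reaches $s/3$. The remaining branches form the other subtree. Q.E.D.

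Assume that $M\ne0$, since otherwise the profit is linear. Let $\mathcal K$ be the set of integer powers of two between half the smallest positive entry of $M$ and the sum of all its entries. Its size $L$ is polynomial in the input size.

For a set $B$, write $B^-=B\setminus\{\max B\}$. Given $B$ and $\kappa\in\mathcal K$, define for each $i\in B^-$:

- $\kappa_i$, the smallest power of two, at least $\kappa$, such that $i$ is the largest member of its $2\kappa_i$-component of $B$;
- $C_i$, that component.

These objects do not depend on the costs. A set $B$ with $2\le|B|\le k$ *passes* if, for some $\kappa\in\mathcal K$,

$$\ell(C_i)\ge0\ \text{ for all }i\in B^-,\qquad\sum_{i\in B^-}\frac{\ell(C_i)}{\kappa_i}\le8k,\tag{8}$$

and

$$\prod_{i\in B^-}\kappa_i\le2^{11k}\,\mathsf T(B).\tag{9}$$

**Algorithm 1** Merge Algorithm

1. Set $k=\lceil2(1-\lambda)^{-2}\ln(2en/\delta)\rceil$, $H=n+2n^2L\,2^{26k}/\delta$ and $X=\emptyset$.
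2. For $j=1,\dots,n$:
   - Let $\mathcal F=\{\{1\},\dots,\{j\}\}$.
   - While $|\mathcal F|\le H$ and some union of two members of $\mathcal F$ passes and is not in $\mathcal F$, add that union.
   - Replace $X$ by the most profitable of $X$ and the sets $X\oplus B$ with $B\in\mathcal F$.
3. Return $X$.

The next two lemmas concern a fixed step $j$, with $X$ the true optimum on $\{1,\dots,j-1\}$. The first shows that few sets pass, and the second that merging them reaches $A$.

**LEMMA 4.** *If the index is at most one, the expected number of subsets of $\{1,\dots,j\}$ that pass is at most $nL\,2^{26k}$.*

*Proof.* Fix $B$ and $\kappa$ that satisfy (9), and let $d=|B^-|$. For $\sigma\subseteq B\setminus\{j\}$, let $X^\sigma$ be the best subset of $\{1,\dots,j-1\}$ whose intersection with $B$ is $\sigma$. It depends only on costs outside $B$. The set $X$ is one of these at most $2^k$ sets.

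Fix $\sigma$, condition on the costs outside $B^-$, and compute the losses at $X^\sigma$. Since $\max C_i=i$, the map from $(K_i)_{i\in B^-}$ to $(\ell(C_i))_{i\in B^-}$ is affine and triangular with diagonal entries $\pm1$. The losses therefore have joint density at most $\prod_{i\in B^-}\phi_i$. The region (8) is a simplex of volume $\frac{(8k)^d}{d!}\prod\kappa_i\le e^{8k}\prod\kappa_i$. Summing over $\sigma$ and using (9), the probability of (8) is at most

$$2^ke^{8k}2^{11k}\,\mathsf T(B)\prod_{i\in B^-}\phi_i\le2^{24k}\sum_Tw(T),$$

where $T$ ranges over the spanning trees of $B$, rooted at $\max B$.

Let $b_h$ be the largest value, over roots, of $\sum_Tw(T)e^{-|T|}$, where $T$ has height at most $h$ and $|T|$ counts vertices. Then $b_0=e^{-1}$ and, as in the proof of Theorem 2, $b_{h+1}\le e^{-1}e^{b_h}$. Hence $b_h\le1$. Trees with a given root and at most $k$ vertices thus have total weight at most $e^k$. Sum over the roots and over $\kappa$. Q.E.D.

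**LEMMA 5.** *Suppose that all profits are distinct and $|A|\le k$. Then $A$ can be built from singletons by taking unions of two sets at a time, so that every set formed passes.*

*Proof.* We may assume that $|A|\ge2$.

*Step 1: losses are bounded by cuts.* Let $\emptyset\ne C\subseteq A\setminus\{j\}$. Optimality of $X$ gives $\ell(C)>0$. Optimality of $Y$ gives $\Pi(Y)\ge\Pi(Y\oplus C)$, so

$$\ell(C)\le[\Pi(X)-\Pi(X\oplus C)]-[\Pi(Y\oplus C)-\Pi(Y)].$$

The two brackets measure the same switch of $C$, made at assortments that differ exactly on $A\setminus C$. Switching one product at a time and using (2) yields

$$0<\ell(C)\le M(C,A\setminus C).\tag{10}$$

In particular, every cut of $A$ has positive weight. Let $\kappa_0\in\mathcal K$ be the largest power of two for which $A$ is $\kappa_0$-connected. From now on, $\kappa_i$ and $C_i$ refer to the pair $(A,\kappa_0)$. Since $j=\max A$, no $C_i$ contains $j$.

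*Step 2: $A$ satisfies (8).* For a power of two $\kappa\ge\kappa_0$, let $n_\kappa$ be the number of $\kappa$-components of $A$, and let $\omega_\kappa$ be the total weight between them. Then $\omega_{\kappa_0}=0$. Lemma 3(a), applied inside each $\kappa$-component, gives

$$\omega_{2\kappa}-\omega_\kappa\le2\kappa(n_{2\kappa}-n_\kappa).$$

The sets $C_i$ with $\kappa_i=\kappa$ are distinct $2\kappa$-components, so their cuts sum to at most $2\omega_{2\kappa}$. By (10),

$$\sum_{i\in A^-}\frac{\ell(C_i)}{\kappa_i}\le\sum_\kappa\frac{2\omega_{2\kappa}}\kappa\le4\sum_{\kappa'}(n_{2\kappa'}-n_{\kappa'})\sum_{\kappa\ge\kappa'}\frac{\kappa'}\kappa=8(|A|-1).\tag{11}$$

*Step 3: unions of children satisfy (8).* Call a component of $A$ at any power of two a *cluster*. Let $C$ be a cluster with at least two members, and let $\kappa\in\mathcal K$ be the largest power of two for which it is $\kappa$-connected. Then $C$ is a $\kappa$-component of $A$. Its *children* are its $2\kappa$-components. There are at least two, and they are clusters.

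For a nonempty set $R$ of children, let $B_R$ be their union. At levels $2\kappa$ and above, the components of $B_R$ are the components of $A$ that it contains. For $i\in B_R^-$, the cluster $C$ has a member larger than $i$, so $\kappa_i\ge\kappa$. Hence the pair $(B_R,\kappa)$ defines the same $\kappa_i$ and $C_i$ as $(A,\kappa_0)$ does. By (10) and (11), it satisfies (8).

*Step 4: a sufficient condition for (9).* Contract each child to a vertex, and let $t(R)$ be the total weight of spanning trees on $R$. Combining such a tree with a spanning tree of each child gives

$$\mathsf T(B_R)\ge t(R)\prod_{C'\in R}\mathsf T(C').$$

The set $B_R^-$ consists of the sets $C'^-$ for $C'\in R$, together with $|R|-1$ maxima of children. These maxima have $\kappa_i=\kappa$.

Let $R_0$ be the set of all children of $C$. Lemma 3(b) gives $t(R_0)\ge(\kappa/2)^{|R_0|-1}$. Induction on cluster size now shows that $\mathsf T(C)\ge\prod_{i\in C^-}(\kappa_i/2)$ for every cluster. Applying this to the children gives

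$$\mathsf T(B_R)\ge2^{-k}\frac{t(R)}{\kappa^{|R|-1}}\prod_{i\in B_R^-}\kappa_i.$$

Put $q(R)=t(R)/(2e\kappa)^{|R|-1}$. It follows that $B_R$ passes whenever $|R|\ge2$ and $q(R)\ge2^{-10k}$.

*Step 5: building $C$ from its children.* Let $s=|R|-1$. By Lemma 3(a), the total edge weight on $R$ is at most $2\kappa s$. Hence $t(R)\le(2\kappa s)^s/s!$, and so $q(R)\le1$ for every $R$.

For $s\ge2$, Lemma 3(c) gives

$$q(R)\le\sum q(R_1)q(R_2).$$

The sum is over pairs with $R_1\cup R_2=R$, $|R_1\cap R_2|=1$ and $|R_1|-1,\,|R_2|-1\le2s/3$. There are at most $(s+1)2^s\le4^s$ such pairs. Since $q\le1$, some pair has both $q(R_1)$ and $q(R_2)$ at least $4^{-s}q(R)$.

Split $R_0$ recursively in this way until every piece consists of two children. Along any branch of the recursion, the values of $s$ sum to at most $3k$. Also $q(R_0)\ge(4e)^{-k}$. Every piece $R$ therefore satisfies

$$q(R)\ge(4e)^{-k}4^{-3k}\ge2^{-10k},$$

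so $B_R$ passes. Reversing the recursion builds $C$ from its children through sets that pass. Since $A$ is a cluster, induction on cluster size completes the proof. Q.E.D.

*Proof of Theorem 1(i).* Consider each step with the true optimum $X$. By Theorem 2, $|A|>k$ with probability at most $\delta/(2n)$. By Lemma 4 and Markov's inequality, more than $H-n$ sets pass with probability at most $\delta/(2n)$. With probability at least $1-\delta$, neither event occurs at any step.

In that case, suppose that the algorithm enters step $j$ with the true optimum. The cap $H$ does not bind, so Lemma 5 puts $A$ in $\mathcal F$. The optimum on $\{1,\dots,j\}$ is $X$ or $X\oplus A$, and the algorithm selects it. By induction, the output is optimal.

Each step tests $O(H^2)$ unions, and each test takes polynomial time. This gives the stated running time.

It remains to bound the precision. Every comparison that involves the costs takes the sign of one of at most $2^{O(n)}L$ affine functions of them. Each function has a coefficient $\pm1$, except for the sum in (8), which has the coefficient $\pm1/\kappa_i$ at $i=\max B^-$. By the density bounds and a union bound, a number of digits polynomial in the input size and $\log(1/\delta)$ decides all comparisons with probability at least $1-\delta$. Here the input includes the bounds $\phi_j$. Running the algorithm with $\delta/2$ absorbs this error. Q.E.D.

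## 6. The In-Out Algorithm with Lookahead

The Merge Algorithm does not certify its output. We now extend the In-Out rule so that it is never wrong and, below the threshold, settles every product with high probability. It takes quasi-polynomial time when the $\phi_j$ are within polynomial factors of each other. It requires only that the spectral radius of $W$, which never exceeds the index, be bounded below one.

Consider an RBM with $M$ given by (1). Hold the products in $Z$ at $z$, those in a set $I$ at one, and those in a set $O$ at zero. Call the others *unsettled*. Following HJP, define

$$\Delta^-=\sum_\tau\alpha_\tau\min_x\partial_bv_\tau(x),\qquad\Delta^+=\sum_\tau\alpha_\tau\max_x\partial_bv_\tau(x),$$

where the unsettled coordinates of $x$ range over $\{0,1\}$. The derivative $\partial_bv_\tau$ is the product of a factor that depends on the products before $b$ and a factor that depends on those after it. One pass over the list gives the range of each factor. Applying (2) to each list gives

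$$\Delta^+-\Delta^-\le\sum_{i\text{ unsettled}}M_{bi}.\tag{12}$$

**Algorithm 2** Test$(b,z,d)$, for $b\notin Z$, with an integer parameter $q$

1. If $d=0$, return Unsettled.
2. For $a=0,\dots,q$, run Test$(i,z^{a/q},d-1)$ for every $i\notin Z\cup\{b\}$. Let $I$ and $O$ be the products declared In and Out, and let $\Delta_a^-$ and $\Delta_a^+$ be the resulting bounds for $b$.
3. Return In if $K_b<\frac1q\sum_{a=0}^{q-1}\Delta_a^-$. Return Out if $K_b>\frac1q\sum_{a=1}^q\Delta_a^+$. Otherwise return Unsettled.

**THEOREM 3.** *Fix $\rho<1$ and consider an RBM for which $W$ has spectral radius at most $\rho$. For $\delta\in(0,1/2)$, let*

$$\Gamma=\frac n\delta\sqrt{\frac{\max_j\phi_j}{\min_j\phi_j}},\qquad d=\Big\lceil\frac{\ln(2\Gamma)}{1-\rho}\Big\rceil,\qquad q=\Big\lceil\frac{2\Gamma}{1-\rho}\Big\rceil.$$

*Run Test$(b,\emptyset,d)$ for every $b$. Every answer In or Out is correct, and all products are settled with probability at least $1-\delta$. The number of arithmetic operations is $\exp(O(\log^2\Gamma))$ times a polynomial in the input size.*

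*Proof.* We show by induction on $d$ that each answer holds in every optimum of the problem with $x_Z=z$. Use the notation of Lemma 1 with $D=\emptyset$. The function $G$ is convex, so its selected slope is nondecreasing in $t$. By the induction hypothesis, the slope at $a/q$ lies in $[\Delta_a^-,\Delta_a^+]$. The two averages in step 3 therefore bound $G(1)-G(0)$ from below and above, which proves correctness.

Neither average depends on $K_b$. Their difference is

$$\frac1q\sum_{a=1}^{q-1}(\Delta_a^+-\Delta_a^-)+\frac1q(\Delta_q^+-\Delta_0^-).$$

By (2) applied to each list, $\Delta_q^+-\Delta_0^-\le\sum_iM_{bi}$. Let $u_d(b)$ be the supremum, over $Z$ and $z$, of the probability that Test$(b,z,d)$ returns Unsettled. The density bound and (12) give $u_d\le W(u_{d-1}+\mathbf 1/q)$, with $u_0=\mathbf 1$.

With $\Phi=\mathrm{diag}(\phi_j)$, the matrix $\Phi^{-1/2}W\Phi^{1/2}$ is symmetric. Hence $\mathbf 1^\top W^l\mathbf 1\le\delta\Gamma\rho^l$, and

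$$\sum_bu_d(b)\le\delta\Gamma\Big(\rho^d+\frac1{q(1-\rho)}\Big)\le\delta.$$

The total number of calls is $O\big(n\,(n(q+1))^d\big)$. Q.E.D.

## 7. Conclusion

With independent fixed costs of bounded density, ranking-based assortment planning has a sharp computational threshold at interaction index one. For a fixed bound below one, the optimal assortment responds to a change in one product with only a few other changes, and it can be computed exactly in polynomial time with high probability. For any bound above one, no polynomial-time approximation scheme exists unless NP ⊆ BPP. The positive results of §4 and §5 use no property of the choice model beyond its interaction matrix.

Several limitations remain. The degree of our polynomial is large, so Theorem 1 settles a complexity question without yet providing a practical method. The case of index exactly one is open. We obtain certificates of optimality, and the weaker spectral condition, only in quasi-polynomial time. Finally, our shocks are additive. Random margins also alter the interactions between products, and locating the threshold when they are the only source of randomness will need a further idea.

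## References

Aizenman, M. and C. M. Newman (1984), 'Tree graph inequalities and critical behavior in percolation models', *Journal of Statistical Physics* **36**, 107–143.

Aouad, A., V. Farias and R. Levi (2021), 'Assortment optimization under consider-then-choose choice models', *Management Science* **67**(6), 3368–3386.

Aouad, A., V. Farias, R. Levi and D. Segev (2018), 'The approximability of assortment optimization under ranking preferences', *Operations Research* **66**(6), 1661–1669.

Beier, R. and B. Vöcking (2006), 'Typical properties of winners and losers in discrete optimization', *SIAM Journal on Computing* **35**(4), 855–881.

Benczúr, A. A. and D. R. Karger (1996), 'Approximating s-t minimum cuts in Õ(n²) time', *Proceedings of STOC*, 47–55.

Berman, P. and M. Karpinski (1999), 'On some tighter inapproximability results', *Proceedings of ICALP*, 200–209.

Bertsimas, D. and V. V. Mišić (2019), 'Exact first-choice product line optimization', *Operations Research* **67**(3), 651–670.

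Dobrushin, R. L. (1968), 'The description of a random field by means of conditional probabilities and conditions of its regularity', *Theory of Probability and Its Applications* **13**(2), 197–224.

Feldman, J., A. Paul and H. Topaloglu (2019), 'Assortment optimization with small consideration sets', *Operations Research* **67**(5), 1283–1299.

Gamarnik, D., D. A. Goldberg and T. Weber (2014), 'Correlation decay in random decision networks', *Mathematics of Operations Research* **39**(2), 229–261. Results quoted from arXiv:0912.0338.

Helmuth, T., H. Lee, W. Perkins, M. Ravichandran and Q. Wu (2021), 'Approximation algorithms for the random-field Ising model', arXiv:2108.11889.

Honhon, D., S. Jonnalagedda and X. A. Pan (HJP), 'Heuristics for the assortment planning problem under ranking-based consumer choice models'. Working paper.

Honhon, D., S. Jonnalagedda and X. A. Pan (2012), 'Optimal algorithms for assortment selection under ranking-based consumer choice models', *Manufacturing & Service Operations Management* **14**(2), 279–289.

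Jia, P. (2008), 'What happens when Wal-Mart comes to town: An empirical analysis of the discount retailing industry', *Econometrica* **76**(6), 1263–1316.

Khalid, H. and B. Sturt (2025), 'Assortment optimization and the sample average approximation', arXiv:2510.00850.

Khumawala, B. M. (1972), 'An efficient branch and bound algorithm for the warehouse location problem', *Management Science* **18**(12), B718–B731.

Ok, S. and C. Thomassen (2017), 'On the minimum number of spanning trees in k-edge-connected graphs', *Journal of Graph Theory* **84**(3), 286–296.

Sly, A. (2010), 'Computational transition at the uniqueness threshold', *Proceedings of FOCS*, 287–296.

Weitz, D. (2006), 'Counting independent sets up to the tree threshold', *Proceedings of STOC*, 140–149.
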